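\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\renewcommand{\thesubsection}{(\alph{subsection})}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{nestedrule}{Rules for Nested Models}
\newtheorem*{avgrule}{Averaging Rule}
\newtheorem*{fitrule}{Fitting Rule}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rsel}{\mathcal R^{\rm sel}}
\newcommand{\Ravg}{\mathcal R^{\rm avg}}
\newcommand{\Rall}{\mathcal R^{\rm all}}
\newcommand{\Ls}{\mathcal L}

\title{The exact cost of uncertain error bars\\ in choosing among normal regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

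\begin{document}
\maketitle

\begin{abstract}
The Akaike Information Criterion (AIC) compares normal linear models without bias, however badly they are mis-specified, provided that the error variance is known. We determine what is lost when the variance is known only to within a factor $\kappa$. This happens if the quoted error bars are approximate, or if there are none and some candidate has an expected reduced chi-squared of at most $\kappa$. The loss is measured by the minimax regret against the best candidate. There is a sharp threshold at $\kappa=2$. Below it, any $M$ linear models, nested or not, can be averaged with regret $O(\ln M)$, as when the variance is known. Above it, the worst-case regret of averaging is proportional to the spread of the model dimensions. Selecting a single model has no such tolerance. The leading term of the regret is found exactly, as a function of $\kappa$, for selection among nested models, for averaging, and for unrestricted estimation. For nested models, optimal selection and averaging rules come from randomizing, or averaging over, the penalty coefficient in the AIC.
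\end{abstract}

\section{Introduction}

\subsection{Background and overview}

Whether extra parameters are worth fitting depends on the size of the noise. If the data come with exact error bars, that size is known. Otherwise it is usually read off from the residuals. But the residuals of a mis-specified model contain fitting error as well as noise, and a single data vector does not say how much of each is present.

Maier (2013) drew attention to this distinction. He showed that with correct error bars, the AIC (Akaike 1973) of a normal linear model is unbiased under arbitrary mis-specification of the mean. With incorrect ones its penalty is off by the ratio of the variances. With none, the corrected criterion AICc (Hurvich \& Tsai 1989) is shifted by an unknown amount; see also Sawa (1978). He concluded that the AICc may be unreliable when the mis-specification is substantial, and left the extent of the problem open. This raises a question about all procedures, not only the AICc. How accurately must the error bars be known, and what is the unavoidable cost of knowing them less well?

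Earlier work gives sufficient conditions. With known variance $\sigma^2$, an average of $M$ least-squares fits can have risk within $4\sigma^2\ln M$ of the best of them (Leung \& Barron 2006). With unknown variance, the bounds of Baraud, Giraud \& Huet (2009) exceed the best risk by a constant factor, and those of Giraud (2008) involve a variance inflated by the mis-specification. The closest result to ours is that of Bellec (2018, Theorem 6.2). He showed that a remainder of order $\sigma^2\ln M$ survives if an estimate $\hat\sigma^2$ satisfies $|\hat\sigma^2-\sigma^2|\le\sigma^2/8$ with high probability. This corresponds to knowing the variance within a factor $9/7$.

We show that the true tolerance is a factor $2$, i.e., a factor $\sqrt2$ in the length of the error bars, and we compute the cost of exceeding it. Lower bounds are derived in \S2 from a single inequality. In \S3(a) they are matched for selection and averaging among nested models. Non-nested models are treated in \S3(b); the threshold for averaging is the same, but the cost beyond it can be strictly larger. In \S4 the fitted vector is allowed to leave the models, and the optimal cost is again found exactly. The results are discussed in \S5.

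Several ingredients are borrowed. The quadratic term added to our averaging criteria comes from $Q$-aggregation (Dai, Rigollet \& Zhang 2012; Bellec 2018). So does the idea, used by Bellec, of absorbing a variance error into the distances between fits. The rule of \S4 builds on the connection found by Li (1985) between the estimator of James \& Stein (1961) and generalized cross-validation (Craven \& Wahba 1979).

\subsection{Regret basics}

The data are $y=\mu+\sigma z\in\mathbb R^n$, with $z$ standard normal and $\mu,\sigma$ unknown. The candidate models are distinct linear subspaces $L_1,\dots,L_M$ of dimensions $k_1\le\dots\le k_M$, none of which need contain $\mu$. They are \emph{nested} if $L_1\subset\dots\subset L_M$. Let $P_j$ project onto $L_j$, and put
\[
Q_j=I-P_j,\quad m_j=n-k_j,\quad r_j=Q_jy,\quad u_j=|r_j|,\quad \lambda_j=|Q_j\mu|^2/\sigma^2 .
\]
Thus $u_j^2$ is the residual sum of squares and $\lambda_j$ measures the mis-specification. We write
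\[
N=m_1,\qquad m=m_M,\qquad d=N-m=k_M-k_1,\qquad \omega=\ln M .
\]
It is assumed that $d\ge1$ and that $m\ge\varepsilon_0n$ for a fixed $\varepsilon_0>0$. Constants $C$ depend only on $\varepsilon_0$, and constants $C_\kappa$ may also depend on $\kappa$.

An estimate $\hat\mu$ is assessed by $E|\hat\mu-\mu|^2/\sigma^2$. This is twice the expected Kullback--Leibler discrepancy of $N(\hat\mu,\sigma^2I)$ from the truth. For the fit $P_jy$ it equals $\lambda_j+k_j$, which is the quantity that the AIC estimates, up to a constant, when $\sigma$ is known.

Let $v\in(0,\infty]$ be a quoted upper bound on $\sigma^2$, with $v=\infty$ if there are no error bars. Define
\begin{equation}\label{eq:s}
s^2=\min\Bigl\{v,\ \min_j\frac{u_j^2}{m_j}\Bigr\},\qquad
\tau=\min\Bigl\{\frac v{\sigma^2},\ \min_j\Bigl(1+\frac{\lambda_j}{m_j}\Bigr)\Bigr\}.
\end{equation}
The statistic $s^2$ is a working variance. It overstates $\sigma^2$ by a factor close to $\tau$.

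\begin{definition}
For $1<\kappa<\infty$ let $\Theta_\kappa=\{(\mu,\sigma):\sigma^2\le v,\ \tau\le\kappa\}$. The \emph{regret} of $\hat\mu$ is
\[
\sup_{\Theta_\kappa}\Bigl\{E|\hat\mu-\mu|^2/\sigma^2-\min_j(\lambda_j+k_j)\Bigr\}.
\]
Its infimum over all estimators is $\Rall$. Its infimum over \emph{averaging rules} $\sum_jw_j(y)P_jy$, with $w_j\ge0$ and $\sum_jw_j=1$, is $\Ravg$. Its infimum over \emph{selection rules} $P_{\hat\jmath}\,y$, with randomization allowed, is $\Rsel$.
\end{definition}

If $v<\infty$, then $\Theta_\kappa$ contains every $\mu$ together with every $\sigma^2\in[v/\kappa,v]$. If $v=\infty$, it contains every $\sigma$, and requires only that some candidate have an expected reduced chi-squared of at most $\kappa$. Mis-specification proportional to $n$ is allowed in both cases.

The results involve four functions of $\kappa$:
\begin{align}
S&=\max_{1\le x\le2}\frac{(2-x)(\kappa x-2)}{(\kappa-1)x}
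=\begin{cases}2(\sqrt\kappa-1)/(\sqrt\kappa+1),&\kappa\le4,\\ (\kappa-2)/(\kappa-1),&\kappa\ge4,\end{cases}\label{eq:S}\\
A&=\Bigl(1-\frac1{\sqrt{\kappa-1}}\Bigr)_+^2,\qquad
B=\frac{(\kappa-2)_+}{(1+\sqrt\kappa)^2},\qquad
U=\biggl(\sqrt N-\sqrt{m+\frac d{\kappa-1}}\,\biggr)_+^2 .\label{eq:ABU}
\end{align}
Here $x_+=\max(x,0)$, and the maximum in \eqref{eq:S} is attained at $x=\max(1,2/\sqrt\kappa)$. For every nested family, the leading terms of $\Rsel,\Ravg,\Rall$ will be shown to be $Sd,\ Ad,\ U$. In the worst case over arbitrary families, $Bd$ replaces $Ad$ and $U$ is unchanged. Note that $A,B,U$ vanish exactly when $\kappa\le2$, while $S$ is always positive.

\section{Lower bounds on the regret}

In this section one distribution of the data is split into signal and noise in two different ways. An estimator cannot tell which split is the true one, and must do well under both.

\subsection{A general inequality}

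When $v$ is finite we may rescale so that $v=1$.

\begin{lemma}\label{lem:basic}
Let $v=1$, and let $\hat\mu$ have regret $c<\infty$. Take $y\sim N(\mu_0,\Sigma)$ with $\Sigma\succeq I$, and put $\xi=\Sigma^{-1}(y-\mu_0)$ and $r=y-\hat\mu$. Then for every $l$ and every $t\in[1/\kappa,1]$,
\begin{equation}\label{eq:basic}
E|r|^2-2tE\ip r\xi\ \le\ Eu_l^2-2tm_l+tc .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma^2=t$ and draw $\mu$ from $N(\mu_0,\Sigma-tI)$. Then $(\mu,\sigma)\in\Theta_\kappa$, the data have the stated distribution, and $E[y-\mu\mid y]=t\xi$. The average loss of $\hat\mu$ is therefore
\[
E|(y-\mu)-r|^2=nt+E|r|^2-2tE\ip r\xi .
\]
The same formula applies to $P_ly$, with $E\ip{r_l}\xi=\tr Q_l=m_l$. The two average losses differ by at most $tc$.
\end{proof}

\subsection{Nested and non-nested models}

\begin{theorem}\label{thm:lower}
Let $v<\infty$. If $L_1\subset L_M$, then $\Rall\ge U$. If the models are nested, then also $\Ravg\ge Ad$ and $\Rsel\ge Sd$.
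\end{theorem}

\begin{proof}
We use \eqref{eq:basic} with $\mu_0=0$, at $(l,t)=(1,1)$ and at $(l,t)=(M,1/\kappa)$.

For a general estimator take $\Sigma=I+aP_1$ with $a$ large. Then $Eu_1^2=N$, $Eu_M^2=m$ and $E|\xi|^2=N_a:=N+k_1/(1+a)$. Put $\varrho^2=E|r|^2$, so that $E\ip r\xi\le\varrho\sqrt{N_a}$. The two inequalities give
\[
\varrho^2-2\varrho\sqrt{N_a}\le c-N,\qquad \kappa\varrho^2-2\varrho\sqrt{N_a}\le c+(\kappa-2)m,
\]
or equivalently
\begin{equation}\label{eq:tradeoff}
c+N_a-N\ \ge\ (\sqrt{N_a}-\varrho)^2+\bigl[(\kappa-1)(\varrho^2-m)-d\bigr]_+ .
\end{equation}
Letting $a\to\infty$ shows that $c\ge0$, which is the claim for $\kappa\le2$. For $\kappa>2$ put $\varrho_0^2=m+d/(\kappa-1)<N$. The right side of \eqref{eq:tradeoff} decreases on $[0,\varrho_0]$. Beyond $\varrho_0$ its derivative is $2\kappa\varrho-2\sqrt{N_a}$. This is positive for large $a$, because $\kappa\varrho_0\ge\kappa\sqrt{N/(\kappa-1)}\ge2\sqrt N$. The minimum is thus at $\varrho_0$, and letting $a\to\infty$ gives $c\ge U$.

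For an averaging rule, $r=r_M+\tilde r$, where $\tilde r$ lies in the $d$-dimensional space $W=L_M\cap L_1^\perp$. Take $\Sigma=I$ and put $\varrho^2=E|\tilde r|^2$. Then $E|r|^2=m+\varrho^2$ and $E\ip r\xi\le m+\varrho\sqrt d$. The preceding calculation applies with $(N,m)$ replaced by $(d,0)$, and gives $c\ge Ad$.

For a selection rule let $\Sigma$ equal $x$ on $W$ and $1$ on $W^\perp$, where $x=\max(1,2/\sqrt\kappa)$. Now $\tilde r$ is the projection of $y$ onto a subspace of $W$, so $|\tilde r|^2=x\ip{\tilde r}\xi$. With $b=E\ip{\tilde r}\xi$ the two inequalities read
\[
(2-x)(d-b)\le c,\qquad(\kappa x-2)\,b\le c .
\]
Multiply the first by $\kappa x-2$ and the second by $2-x$. Both multipliers are positive, and adding gives $c\ge Sd$.
\end{proof}

The same bounds hold asymptotically without error bars.

\begin{theorem}\label{thm:nobars}
Let $v=\infty$, and fix $\kappa'\in(1,\kappa)$. The bounds of Theorem \ref{thm:lower} hold with $S,A,U$ evaluated at $\kappa'$, up to an additive error that tends to zero as $n\to\infty$.
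\end{theorem}

\begin{proof}
Use the same distributions of $\mu$, with $t\in\{1,1/\kappa'\}$. In each of them $\lambda_M$ is distributed as $(1/t-1)\chi_m^2$. Since $\tau\le1+\lambda_M/m$, the event $(\mu,\sigma)\notin\Theta_\kappa$ has probability exponentially small in $n$. It remains to bound the loss on this event.

For nested models, a selection or averaging rule has loss at most $|Q_1\mu|^2+|z|^2$. A general estimator may be replaced by its projection onto the ball of radius $2\sqrt n$ about $y$. Its loss is then at most $(2\sqrt n+|z|)^2$. The replacement can increase the loss only when $|z|>2\sqrt n$, and so adds $o(1)$ to the risk. In all cases the loss has second moment $O(n^2)$, uniformly in $a$. By Cauchy--Schwarz the exceptional event contributes $o(1)$. Also $c\ge-n$, as is seen by taking $\mu=0$. Hence \eqref{eq:basic} holds with $c+o(1)$ in place of $c$, and the proof of Theorem \ref{thm:lower} applies.
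\end{proof}

For $\kappa>2$ one has $B>A$. The next theorem shows that a slight departure from nesting makes averaging strictly harder.

\begin{theorem}\label{thm:tilt}
Let $v<\infty$ and $\kappa>2$. For each $d\le n-2$ there are two models, of dimensions $1$ and $d+1$, for which $\Ravg\ge Bd-C_\kappa\sqrt d$.
\end{theorem}

\begin{proof}
Take lines $\ell_1,\ell_2$ through the origin at angle $1/d$, and a $d$-dimensional space $W$ orthogonal to their plane. Let $L_1=\ell_1$ and $L_2=\ell_2\oplus W$. Put
\[
\alpha=\frac1{1+\sqrt\kappa},\qquad \bar t=\alpha+\frac{1-\alpha}\kappa=\frac1{\sqrt\kappa}.
\]
Take $\Sigma=I$. Choose $\mu_0$ in the plane so that its signed distances $a_1,a_2$ from the lines, measured along normals at angle $1/d$, satisfy $a_1-a_2=1$ and $a_1+a_2=2(\bar t-\alpha)d$. Then $|(Q_1-Q_2)\mu_0|\le1+|a_2|/d=O(1)$, so $D=|r_1-r_2|$ has $ED^2=d+O(1)$.

For $r=wr_1+(1-w)r_2$ write $f(w)=|r|^2-2\bar t\ip r\xi$. By convexity, $f(w)\ge f(\alpha)-|f'(\alpha)|$ on $[0,1]$. Add $\alpha$ times \eqref{eq:basic} at $(l,t)=(1,1)$ to $1-\alpha$ times \eqref{eq:basic} at $(2,1/\kappa)$. Evaluating $Ef(\alpha)$ gives
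\[
\bar t\,c\ \ge\ \alpha(1-\alpha)\bigl[2(1-1/\kappa)d-ED^2\bigr]-E|f'(\alpha)| ,
\]
where
\[
f'(\alpha)=u_1^2-u_2^2-2\bar t\ip{r_1-r_2}\xi-(1-2\alpha)D^2 .
\]
By the choice of $a_1,a_2$, the mean of $f'(\alpha)$ is $(1-2\alpha)(d-ED^2)=O(1)$. Its gradient in $y$ has mean square $O(d)$, so its variance is $O(d)$ by the Gaussian Poincar\'e inequality. Finally, $\alpha(1-\alpha)(1-2/\kappa)/\bar t=B$.
\end{proof}

\section{Selection and averaging with uncertain error bars}

We now construct rules that attain these bounds. All of them are equivariant under a common rescaling of $y$ and $\sqrt v$, so in the proofs we set $\sigma=1$. Write $\Ls=|\hat\mu-\mu|^2$ and $\Ls_l=|P_ly-\mu|^2=|z-r_l|^2$. A subscript $w$ denotes an average over the models, as in $r_w=\sum_jw_jr_j$. If a minimizing weight vector is not unique, the one of least norm is taken.

Fluctuations are controlled by the variable $H\ge1$ of Lemma \ref{lem:H}, which has $EH^2\le C\omega^2$. For a fixed $\eta\in(0,1]$, part (iv) of that lemma, applied to the maps $\eta(r_i-r_j)/6$, gives
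\begin{equation}\label{eq:noise}
2\ip z{r_i-r_j}\le2(m_i-m_j)+\eta|r_i-r_j|^2+12H/\eta\qquad\text{for all }i,j.
\end{equation}
Part (i) gives $|s-\sqrt\tau|\le\sqrt{H/m}$. Since $1\le\tau\le\kappa$, the distance $\Delta$ from $1$ to the interval $[s^2/\kappa,s^2]$ satisfies
\begin{equation}\label{eq:Delta}
d\,\Delta\le C(\sqrt{dH}+H).
\end{equation}

\subsection{Nested models and the ${\rm AIC}_\gamma$}

Let $\hat\jmath(\gamma)$ minimize ${\rm AIC}_\gamma=u_j^2/s^2+\gamma k_j$. This is the AIC with working variance $s^2$ and penalty coefficient $\gamma$ in place of $2$ (cf.\ Bhansali \& Downham 1977). We give $\gamma$ a distribution on $[0,\infty)$, specified by $a(x)=P(\gamma>x)$ for $x\ge0$.

\begin{nestedrule}
\emph{To select}, draw $\gamma$ independently of the data from the distribution with
\[
a(x)=\Bigl(1-\frac S{2-\max(x,1)}\Bigr)_+\quad(x<2),\qquad a(x)=0\quad(x\ge2),
\]
and report $P_{\hat\jmath(\gamma)}y$. \emph{To average}, report the mean of $P_{\hat\jmath(\gamma)}y$ over the distribution with
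\[
a(x)=\frac h{\max(x,1)},\qquad h=\min\bigl\{1,(\kappa-1)^{-1/2}\bigr\}.
\]
\end{nestedrule}

\begin{theorem}\label{thm:nested}
For nested models and any $v\in(0,\infty]$, these rules have regret at most
\[
Sd+C_\kappa(\sqrt{d\omega}+\omega)\qquad\text{and}\qquad Ad+C_\kappa(\sqrt{d\omega}+\omega),
\]
respectively.
\end{theorem}

\begin{proof}
Let $(e,c)=(1,S)$ for selection and $(e,c)=(2,A)$ for averaging. We first show that for $x>0$ and $1/\kappa\le t\le1$, with $a=a(x)$,
\begin{equation}\label{eq:point}
a^ex-2ta\ \le\ \min(0,x-2t)+ct+(t-x)_+ .
\end{equation}

For selection, \eqref{eq:S} says that $a(x)(\kappa x-2)\le S$ for $x\ge1$. This extends to $x<1$, where $a$ is constant. Hence $a(x-2t)\le ta(\kappa x-2)\le St$, which settles the case $x\ge2t$. If $x<2t$ we must bound $(1-a)(2t-x)$. For $x\ge1$ it is at most $S(2t-x)/(2-x)\le St$. For $x<1$ it equals $S(2t-x)\le St+(t-x)_+$.

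For averaging, $A=(1-h)^2$, $a\le h$ and $ax\le h$. Thus
\[
a^2x-2ta\le h(h-2t)_+\le t(\kappa h^2-2h)_+=At .
\]
We must also bound $a^2x-2ta-(x-2t)=(1-a)\{2t-(1+a)x\}$. For $x\le1$ this equals $At+(1-h^2)(t-x)$. For $x>1$ it equals $(1-h/x)(2t-x-h)$, which is at most $t(x-h)(2-x-h)_+\le At$. This proves \eqref{eq:point}.

As $\gamma$ increases from $0$, the index $\hat\jmath(\gamma)$ steps down from $M$ to $1$. At the $i$th breakpoint $x_i>0$, a subspace of some dimension $\nu_i$ is dropped, and the projection of $y$ onto it has squared length $s^2x_i\nu_i$. These subspaces are orthogonal, and $\sum_i\nu_i=d$. Put $w_j=P(\hat\jmath(\gamma)=j\mid y)$, $\tilde r_j=r_j-r_M$, $d_j=k_M-k_j$ and $a_i=a(x_i)$. Then
\[
d_w=\sum_i\nu_ia_i,\qquad \sum_jw_j|\tilde r_j|^2=s^2\sum_i\nu_ia_ix_i\le2s^2d,\qquad|\tilde r_w|^2=s^2\sum_i\nu_ia_i^2x_i .
\]
For both rules, after averaging over $\gamma$ in the case of selection,
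\[
\Ls-\Ls_M=s^2\sum_i\nu_ia_i^ex_i-2\ip z{\tilde r_w}.
\]
Choose $t\in[1/\kappa,1]$ with $|ts^2-1|=\Delta$. By \eqref{eq:noise},
\[
\Ls-\Ls_M\le s^2\sum_i\nu_i(a_i^ex_i-2ta_i)+2d\Delta+2\eta s^2d+12H/\eta .
\]
The definitions of $\hat\jmath(2t)$ and $\hat\jmath(t)$ give
\[
s^2\sum_i\nu_i\min(0,x_i-2t)=\min_j(|\tilde r_j|^2-2ts^2d_j),\qquad
s^2\sum_i\nu_i(t-x_i)_+=\max_j(ts^2d_j-|\tilde r_j|^2).
\]
Also $d_j-|\tilde r_j|^2\le2\sqrt{dH}$ by Lemma \ref{lem:H}(ii). So \eqref{eq:point} yields, for every $l$,
\[
\Ls\le\bigl(\Ls_M+|\tilde r_l|^2-2d_l\bigr)+cd+2\sqrt{dH}+6d\Delta+2\eta s^2d+12H/\eta .
\]
The bracket has expectation $\lambda_l+k_l$, and $Es^2\le\tau\le\kappa$. Use \eqref{eq:Delta} and take $\eta=\min(1,\sqrt{\omega/d})$.
\end{proof}

\begin{remark}
For $\kappa\le2$ the averaging rule multiplies the $i$th block by $(1-1/x_i)_+$, and is the Mallows average of Hansen (2007) with variance $s^2$. For $\kappa>2$ it moves a fraction $1-(\kappa-1)^{-1/2}$ of the weight to the largest model.
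\end{remark}

\subsection{Arbitrary models and the factor two}

Without nesting there are no orthogonal blocks. We use instead the fact that two fits of different dimensions cannot be close together: the noise alone gives $E|r_i-r_j|^2\ge\sigma^2|k_i-k_j|$. If the fits are observed to be close, large variances are ruled out. If they are far apart, there is much to be gained by averaging them.

\begin{avgrule}
Fix $\eta\in(0,1/10]$. Let $[t_0,t_1]=[(1-\eta)s^2/\kappa,\ (1+\eta)s^2]$, and define
\begin{align*}
\psi(t)&=\max_{i,j}\bigl\{(1-\eta)\,t\,|k_i-k_j|-|r_i-r_j|^2\bigr\}\ \ge0,\\
F(w;l,t)&=|r_w|^2-u_l^2+2t(k_w-k_l)+\eta\sum_jw_j|r_j-r_l|^2-\psi(t).
\end{align*}
Use the weights $\hat w$ that minimize the convex function $\max\{F(w;l,t)/t:\ 1\le l\le M,\ t_0\le t\le t_1\}$.
\end{avgrule}

The first three terms of $F$ are $t$ times an AIC difference computed with variance $t$. The last term discounts values of $t$ that the data contradict.

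\begin{theorem}\label{thm:avg}
For any models and any $v\in(0,\infty]$,
\[
\Ravg\le\frac{C\omega}{2-\kappa}\quad\text{if }\kappa<2,\qquad\qquad
\Ravg\le Bd+C(\sqrt{d\omega}+\omega)\quad\text{for all }\kappa .
\]
The averaging rule attains these bounds with $\eta=(2-\kappa)/12$ and $\eta=\min(1/10,\sqrt{\omega/d})$, respectively.
\end{theorem}

\begin{proof}
Put $c_\eta=d\,\{(1+6\eta)\kappa-2\}_+/(1+\sqrt\kappa)^2$. We claim that for every data vector with $s>0$,
\begin{equation}\label{eq:game}
F(\hat w;l,t)\le c_\eta t\qquad\text{for all }l\text{ and all }t\in[t_0,t_1].
\end{equation}
The function $F$ is continuous and convex in $w$, which ranges over a compact convex set. By the minimax theorem (Sion 1958), it suffices to find, for each finitely supported distribution $\pi$ of $(l,t)$, some $w$ with $\int F\,d\pi\le c_\eta\int t\,d\pi$.

Take $w$ to be the distribution of $l$ under $\pi$. Let $(i,t)$ and $(j,t')$ be independent draws from $\pi$. Then
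\[
\int F\,d\pi=E_\pi\Bigl[(t-t')(k_j-k_i)-\bigl(\tfrac12-\eta\bigr)|r_i-r_j|^2\Bigr]-E_\pi\psi(t).
\]
By the definition of $\psi$,
\[
|r_i-r_j|^2\ge(1-\eta)\max(t,t')\,|k_i-k_j|-\psi(t)-\psi(t').
\]
Since $(\frac12-\eta)(1-\eta)\ge\frac12(1-3\eta)$ and $\psi\ge0$, it follows that
\[
\int F\,d\pi\le d\,E_\pi\Bigl[\tfrac12(1+3\eta)\max(t,t')-\min(t,t')\Bigr]_+ .
\]
The last integrand is convex in each variable and vanishes when $t=t'$. Its expectation can therefore only increase if the distribution of $t$ is replaced by the one on $\{t_0,t_1\}$ with the same mean. If that distribution gives mass $\alpha$ to $t_1$, then
\[
\int F\,d\pi\le d\,\alpha(1-\alpha)\{(1+3\eta)t_1-2t_0\}_+ .
\]
By Cauchy--Schwarz, $E_\pi t=\alpha t_1+(1-\alpha)t_0\ge\alpha(1-\alpha)(\sqrt{t_0}+\sqrt{t_1})^2$. Also $t_1/t_0\ge\kappa$ and $(1+3\eta)t_1/t_0\le(1+6\eta)\kappa$. This proves \eqref{eq:game}.

Now let $t$ be the point of $[t_0,t_1]$ nearest to $1$. Then $t=1$ whenever $\sqrt{H/m}\le\eta/4$. Otherwise \eqref{eq:Delta} gives $d|t-1|\le C(\sqrt{nH}+H)\le CH/\eta$. Lemma \ref{lem:H}(ii) gives $\psi(1)\le H/\eta$, and $\psi(t)\le\psi(1)+d|t-1|$. So by \eqref{eq:noise} and \eqref{eq:game},
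\begin{align*}
\Ls-\Ls_l&=|r_{\hat w}|^2-u_l^2+2\ip z{r_l-r_{\hat w}}\\
&\le F(\hat w;l,t)+\psi(t)+2d|t-1|+12H/\eta\ \le\ c_\eta+CH/\eta ,
\end{align*}
where $c_\eta\le2d$ was used. The regret is thus at most $c_\eta+C\omega/\eta$. For the first choice of $\eta$ we have $c_\eta=0$, and in general $c_\eta\le(B+6\eta)d$.
\end{proof}

\section{Fitting outside the models}

An average of fits leaves in the residual everything that all the models miss. When much of that is signal, it pays to move the fitted vector a little towards the data. In this section the bound $\Rall\ge U$ is attained in this way, for arbitrary families.

The rule chooses the direction of the residual vector without reference to the variance, by an averaged form of generalized cross-validation. The length of the residual is then that of a James--Stein step, shortened by a fixed number of error bars.

\begin{fitrule}
Put $b_j=r_j/m_j$. Let $\hat w$ minimize $|b_w|^2+\sum_jw_j|b_j|^2$ over weight vectors, and put
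\[
\bar b=b_{\hat w},\qquad\beta^2=\tfrac34|\bar b|^2+\tfrac14\sum_j\hat w_j|b_j|^2,\qquad Y=\min(s/\beta,\sqrt N).
\]
For a given $q\ge0$, report $\hat\mu=y-R\,\bar b/\beta$, where $R=s\,(Y-q)_+$.
\end{fitrule}

\begin{theorem}\label{thm:all}
There is a constant $C_1$, depending only on $\varepsilon_0$, such that for any models, any $v\in(0,\infty]$ and any $\kappa$, the fitting rule with $q=\sqrt U+C_1\sqrt\omega$ has regret at most
\[
\bigl(\sqrt U+C\sqrt\omega\bigr)^2 .
\]
\end{theorem}

\begin{proof}
Write $p=\sqrt U$, $\delta=C_1\sqrt\omega$ and $X=R/\beta$. Fix a point of $\Theta_\kappa$ with $\sigma=1$. Let $l$ minimize $\lambda_j+k_j$, and put $u=u_l$ and $\beta_l=|b_l|=u/m_l$. Until the last line, constants $C$ do not depend on $C_1\ge1$.

\emph{Deterministic bounds.} Let $D^2=\sum_j\hat w_j|b_j-b_l|^2$. The objective defining $\hat w$ is $|b_w|^2$ plus a linear function. So its value at the $l$th vertex exceeds its minimum by at least $|b_l-\bar b|^2$, which rearranges to $|\bar b|^2\le\beta_l^2-D^2/2$. Since $\beta^2=|\bar b|^2+\frac14\sum_j\hat w_j|b_j-\bar b|^2$, we obtain
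\begin{equation}\label{eq:beta}
|\bar b|^2\le\beta^2\le\beta_l^2-D^2/4,\qquad\sum_j\hat w_j|b_j|\le2\beta .
\end{equation}
Every $|b_j|$ is at least $s/\sqrt N$, so $\beta\ge s/(2\sqrt N)$ and $X\le2N$. From $u^2\ge s^2m_l$ and $\beta\le\beta_l$ we also get
\begin{equation}\label{eq:Y}
Y\ge sm_l/u .
\end{equation}
With $\zeta=\ip z{\bar b}$ and $\zeta_l=\ip z{b_l}$, the identity $\Ls=|z-X\bar b|^2$ gives
\begin{equation}\label{eq:excess}
\Ls-\Ls_l\le R^2-2X\zeta-u^2+2m_l\zeta_l .
\end{equation}

\emph{Reductions.} If $\delta\ge\sqrt n$ then $\hat\mu=y$, and the regret is at most $n\le\delta^2$. So assume $\delta<\sqrt n$. Always $\Ls\le2|z|^2+2ns^2$, whence $E\Ls\le4n\tau$. So we may also assume $\lambda_l\le4n\tau$.

Let $\mathcal G=\{H\le c_0n\}$, where $c_0$ is a sufficiently small constant depending on $\varepsilon_0$. Then $P(\mathcal G^c)\le C\omega^2/n^2$, which is at most $1/2$ for large $C_1$. Since $E\Ls^2\le Cn^2\tau^2$,
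\begin{equation}\label{eq:bad}
E[\Ls;\mathcal G^c]\le C\tau\omega .
\end{equation}
On $\mathcal G$, Lemma \ref{lem:H}(i),(iii) give
\begin{equation}\label{eq:good}
\begin{gathered}
s^2\ge\tau/2,\qquad|s^2-\tau|\le C\sqrt{\tau H/n},\qquad \sqrt m/2\le u\le C\sqrt{n\tau},\\
|\ip z{r_j}-m_j|\le Cu_j\sqrt H\quad\text{for all }j .
\end{gathered}
\end{equation}
We work on $\mathcal G$ and distinguish two cases.

\emph{The case $\tau\ge5/4$.} Put $\rho=\tau-1$, so that $\tau/5\le\rho\le\kappa-1$. By \eqref{eq:beta} and \eqref{eq:good}, $\zeta\ge1-C\beta\sqrt H$. Put $x=(Y-q)_+$ and $\bar u=u/s$. Then $R=sx$, $X\ge xY$ and $\sqrt{m_l}\le\bar u\le C\sqrt n$. From \eqref{eq:excess},
\begin{align}
\Ls-\Ls_l&\le s^2x^2-2xY-s^2\bar u^2+2m_l+C\sqrt{n\tau H}\notag\\
&=(Y-x)^2+(s^2-1)(x^2-\bar u^2)-(Y^2+\bar u^2-2m_l)+C\sqrt{n\tau H}\notag\\
&\le q^2+\rho\,(x^2-\bar u^2)-(Y^2+\bar u^2-2m_l)+C\sqrt{n\tau H}.\label{eq:caseA}
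\end{align}
Let $V=\max(Y-p,\bar u)$. Then $V\ge\sqrt{\varepsilon_0n}$ and $x\le(V-\delta)_+$, so
\[
x^2\le V^2-V\min(V,\delta)\le V^2-\varepsilon_0\delta\sqrt n .
\]
We claim that
\begin{equation}\label{eq:key}
\rho\,(V^2-\bar u^2)\le Y^2+\bar u^2-2m_l .
\end{equation}
If $V=\bar u$, this holds because $Y\bar u\ge m_l$ by \eqref{eq:Y}. Otherwise $p+\sqrt{m_l}\le Y\le\sqrt N$. As $\bar u^2\ge m_l$, it is then enough to show that
\[
\varphi(Y):=\rho\,\{(Y-p)^2-m_l\}-(Y^2-m_l)\le0 .
\]
This is clear if $\rho\le1$. If $\rho>1$, then $\varphi$ is convex and $\varphi(p+\sqrt{m_l})\le0$. Moreover $\kappa>2$, so $(\sqrt N-p)^2=m+d/(\kappa-1)$, and
\[
\varphi(\sqrt N)=\rho\,(m-m_l)+\frac{\rho\,d}{\kappa-1}-N+m_l\le(m-m_l)+d-N+m_l=0 .
\]
This proves \eqref{eq:key}. Hence \eqref{eq:caseA} is at most $q^2-\varepsilon_0\rho\,\delta\sqrt n+C\sqrt{n\tau H}$. Taking expectations and using \eqref{eq:bad},
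\[
E\Ls-E\Ls_l\le q^2-\tfrac1{10}\varepsilon_0C_1\tau\sqrt{n\omega}+C\tau\sqrt{n\omega},
\]
which is at most $q^2$ if $C_1$ is large enough.

\emph{The case $\tau<5/4$.} By \eqref{eq:good} and the choice of $c_0$, we have $s^2\le3/2$, $\zeta_l\ge7/8$ and $\beta_l^2\le C/n$. Apply Lemma \ref{lem:H}(iv) to the maps $\eta_0n(b_l-b_j)$, with a constant $\eta_0\le\varepsilon_0/6$. Their linear parts have trace zero, so
\[
\zeta_l-\zeta\le3\eta_0nD^2+H/(\eta_0n).
\]
By \eqref{eq:beta}, $D^2\le8\beta_l^2(1-\beta/\beta_l)$. Put $G=X(1-\beta/\beta_l)=X-R/\beta_l\ge0$. If $\eta_0$ is small enough, then $2X(\zeta_l-\zeta)\le G/4+CH$. So \eqref{eq:excess} becomes
\begin{equation}\label{eq:caseB}
\Ls-\Ls_l\le R^2-u^2-2(X-m_l)\zeta_l+G/4+CH .
\end{equation}

Suppose that $R>u$. Then $R/\beta_l>m_l$, so $0\le G\le X-m_l$. Also $R\le s^2/\beta$, so $R^2\le Xs^2\le u^2+(X-m_l)s^2$. The right side of \eqref{eq:caseB} is therefore at most
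\[
(X-m_l)\bigl(s^2-2\zeta_l+\tfrac14\bigr)+CH\le CH .
\]

Suppose instead that $R\le u$, and put $a=\zeta_l/\beta_l=\ip z{r_l}/u$. Substitute $X=G+R/\beta_l$ in \eqref{eq:caseB} and discard $(\frac14-2\zeta_l)G\le0$. This gives
\[
\Ls-\Ls_l\le(R-a)^2-(u-a)^2+CH\le(a-R)_+^2+CH .
\]
Now $a\le m_l/u+C\sqrt H$. By \eqref{eq:Y}, $R\ge\min(1,s^2)\,m_l/u-q$, and by \eqref{eq:good}, $(1-s^2)_+m_l/u\le C\sqrt H$. Hence $(a-R)_+\le q+C\sqrt H$.

In either event $\Ls-\Ls_l\le(q+C\sqrt H)^2$ on $\mathcal G$. With \eqref{eq:bad} this gives $E\Ls-E\Ls_l\le(q+C\sqrt\omega)^2$, and the theorem follows from the definition of $q$.
\end{proof}

\begin{remark}
The constants do not depend on $\kappa$, and the proof applies to $\kappa=\infty$ with $U=(\sqrt N-\sqrt m)^2$. So does the lower bound, by monotonicity in $\kappa$. This covers the case in which nothing at all is known about $\mu$ or $\sigma$.
\end{remark}

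\begin{corollary}\label{cor:main}
Fix $\kappa$ and $v\in(0,\infty]$, and let $n\to\infty$ along any sequence of nested families. If $\ln M=o(d)$, then
\[
\Rsel/d\to S\qquad\text{and}\qquad\Ravg/d\to A .
\]
If $\kappa>2$ and $\ln M=o(d^2/n)$, then $\Rall/U\to1$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:lower} and \ref{thm:nobars} with Theorems \ref{thm:nested} and \ref{thm:all}, letting $\kappa'\uparrow\kappa$ when $v=\infty$. For $\kappa>2$,
\[
\sqrt U=\frac{\kappa-2}{\kappa-1}\cdot\frac d{\sqrt N+\sqrt{m+d/(\kappa-1)}} .
\]
Thus $U$ has order $d^2/n$, and the ratio of its values at $\kappa'$ and $\kappa$ tends to $1$ uniformly in the dimensions.
\end{proof}

\section{Summary and discussion}

The cost of knowing the error variance only to within a factor $\kappa$ has been determined for three kinds of procedure. Some values of the leading terms follow. The last row is the limit as $d/n\to0$.

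\begin{center}
\begin{tabular}{llccccc}
\hline
 & &$\kappa=1.5$&$2$&$3$&$5$&$10$\\
\hline
selection, nested models&$S$&0.20&0.34&0.54&0.75&0.89\\
averaging, nested models&$A$&0&0&0.09&0.25&0.44\\
averaging, worst family&$B$&0&0&0.13&0.29&0.46\\
unrestricted fitting&$NU/d^2$&0&0&0.06&0.14&0.20\\
\hline
\end{tabular}
\end{center}

The threshold has a simple explanation. Suppose that a block of coefficients has the same mean square $s^2$ as the residuals. Keeping the block costs $\sigma^2$ per coefficient, and dropping it costs $s^2-\sigma^2$. Dropping it is right for every $\sigma^2\in[s^2/2,s^2]$, but no decision is right over a wider range. Theorem \ref{thm:avg} shows that once averaging is allowed, no other configuration of models causes trouble sooner. Without error bars, the condition $\kappa<2$ means that the mean square fitting error of some candidate, per residual degree of freedom, is smaller than the noise variance.

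Maier's concern is thus confirmed for selection. Under mis-specification proportional to $n$, every criterion has regret proportional to $d$, so no correction of the AICc can remove the problem. The optimal rule uses penalty coefficients of at most $2-S$, whereas the AICc raises the penalty.

The damage is nevertheless of the order of the penalty, and does not grow with $n$. The same is true of the shift in the AICc itself, contrary to the last part of Theorem 4.3 of Maier (2013). His exact unbiasing term is $n\{(n+k+\lambda)E[1/\chi^2_r(\lambda)]-1\}$, with $r=n-k>2$. The bounds
\[
\frac1{r-2+\lambda}\le E\frac1{\chi_r^2(\lambda)}\le\frac r{(r-2)(r+\lambda)}
\]
of Casella \& Hwang (1982) place this term between $0$ and the AICc penalty, for every $\lambda$.

The results have limits. The errors are normal with a common variance, and the models are linear. The discrepancy is evaluated at the true variance, whereas the AICc targets the discrepancy at a fitted one. The rules require a value of $\kappa$, and the constants in the remainders have not been optimized. The sharpness of $B$ was proved only for finite $v$. At $\kappa=2$ exactly, regret $O(\ln M)$ was obtained for unrestricted fitting, but only $O(\sqrt{d\ln M}+\ln M)$ for averaging.

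\appendix
\section*{Appendix A. Normal deviations and quadratic forms}
\setcounter{section}{1}
\setcounter{theorem}{0}

Throughout, $\sigma=1$. The first lemma is a variant of an exponential inequality of Bellec (2018). A direct proof is included.

\begin{lemma}\label{lem:exp}
Let $g=\Gamma z+g_0$, where $\Gamma$ has operator norm at most $1/6$. Then
\[
E\exp\bigl(\ip zg-\tr\Gamma-3|g|^2\bigr)\le1 .
\]
\end{lemma}

\begin{proof}
We have $-\frac12|z|^2+\ip zg-3|g|^2=-\frac12(|z-g|^2+5|g|^2)$. This is a non-positive quadratic function of $z$ with Hessian $-(I+K)$, where
\[
I+K=(I-\Gamma)^t(I-\Gamma)+5\Gamma^t\Gamma\succeq\tfrac56I .
\]
Hence $E\exp(\ip zg-3|g|^2)\le\det(I+K)^{-1/2}$. Here $K=-\Gamma-\Gamma^t+6\Gamma^t\Gamma$, so $\|K\|_F\le3\|\Gamma\|_F$. Since $\ln(1+x)\ge x-\frac23x^2$ for $x\ge-\frac16$,
\[
\ln\det(I+K)\ge\tr K-\tfrac23\|K\|_F^2\ge-2\tr\Gamma . \qedhere
\]
\end{proof}

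\begin{lemma}\label{lem:H}
Given at most $M^2$ maps $g$ as in Lemma \ref{lem:exp}, there is a random variable $H\ge1$, with $EH^2\le C\omega^2$ for an absolute constant $C$, such that for all $i,j$:
\begin{itemize}
\item[\rm(i)] $|u_j-\sqrt{m_j+\lambda_j}|\le\sqrt H$, and hence $|s-\sqrt\tau|\le\sqrt{H/m}$;
\item[\rm(ii)] $|r_i-r_j|\ge\sqrt{|k_i-k_j|}-\sqrt H$;
\item[\rm(iii)] $|\ip z{r_j}-m_j|\le3\sqrt{(m_j+\lambda_j)H}+H$;
\item[\rm(iv)] $\ip zg\le\tr\Gamma+3|g|^2+H$ for each of the given maps.
\end{itemize}
\end{lemma}

\begin{proof}
If $f\ge0$ is a $1$-Lipschitz function of $z$, then Gaussian concentration and the Poincar\'e inequality (Boucheron, Lugosi \& Massart 2013) give
\[
P\bigl(|f-\sqrt{Ef^2}|>1+x\bigr)\le2e^{-x^2/2}.
\]
Let $H$ be the largest of the following: the number $1$; the variables $(f-\sqrt{Ef^2})^2$, for $f=u_j$, $|Q_jz|$ and $|r_i-r_j|$; the variables $\ip z{Q_j\mu}^2/\lambda_j$, for $\lambda_j>0$; and the variables $\ip zg-\tr\Gamma-3|g|^2$. These are $O(M^2)$ variables with uniformly exponential upper tails, the last by Lemma \ref{lem:exp}. A union bound gives $EH^2\le C\omega^2$.

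Parts (i) and (iv) are immediate. Part (ii) follows from
\[
E|r_i-r_j|^2\ge\|P_i-P_j\|_F^2=k_i+k_j-2\tr P_iP_j\ge|k_i-k_j| .
\]
Part (iii) follows from $\ip z{r_j}=|Q_jz|^2+\ip z{Q_j\mu}$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Akaike, H. 1973 Information theory and an extension of the maximum likelihood principle. In \emph{Second Int. Symp. on Information Theory}, pp. 267--281. Budapest: Akad\'emiai Kiad\'o.
\item Baraud, Y., Giraud, C. \& Huet, S. 2009 Gaussian model selection with an unknown variance. \emph{Ann. Statist.} \textbf{37}, 630--672.
\item Bellec, P. C. 2018 Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.} \textbf{46}, 30--59.
\item Bhansali, R. J. \& Downham, D. Y. 1977 Some properties of the order of an autoregressive model selected by a generalization of Akaike's FPE criterion. \emph{Biometrika} \textbf{64}, 547--551.
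\item Boucheron, S., Lugosi, G. \& Massart, P. 2013 \emph{Concentration inequalities}. Oxford University Press.
\item Casella, G. \& Hwang, J. T. 1982 Limit expressions for the risk of James--Stein estimators. \emph{Canad. J. Statist.} \textbf{10}, 305--309.
\item Craven, P. \& Wahba, G. 1979 Smoothing noisy data with spline functions. \emph{Numer. Math.} \textbf{31}, 377--403.
\item Dai, D., Rigollet, P. \& Zhang, T. 2012 Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.} \textbf{40}, 1878--1905.
\item Giraud, C. 2008 Mixing least-squares estimators when the variance is unknown. \emph{Bernoulli} \textbf{14}, 1089--1107.
\item Hansen, B. E. 2007 Least squares model averaging. \emph{Econometrica} \textbf{75}, 1175--1189.
\item Hurvich, C. M. \& Tsai, C.-L. 1989 Regression and time series model selection in small samples. \emph{Biometrika} \textbf{76}, 297--307.
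\item James, W. \& Stein, C. 1961 Estimation with quadratic loss. In \emph{Proc. Fourth Berkeley Symp.}, vol. 1, pp. 361--379.
\item Leung, G. \& Barron, A. R. 2006 Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} \textbf{52}, 3396--3410.
\item Li, K.-C. 1985 From Stein's unbiased risk estimates to the method of generalized cross validation. \emph{Ann. Statist.} \textbf{13}, 1352--1377.
\item Maier, R. S. 2013 Information criteria for deciding between normal regression models. arXiv:1305.5493.
\item Sawa, T. 1978 Information criteria for discriminating among alternative regression models. \emph{Econometrica} \textbf{46}, 1273--1291.
\item Sion, M. 1958 On general minimax theorems. \emph{Pacific J. Math.} \textbf{8}, 171--176.
\end{list}

\end{document}
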